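# One Qubit Simulates Multi-Qubit Variational Activation Functions with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum variational activation functions (QVAFs) use data re-uploading circuits as trainable nonlinearities. Their single-qubit version, DARUAN, has exponentially many frequencies, but it has been unclear which functions it realizes efficiently and how much further qubits would help. We prove that every $q$-qubit re-uploading circuit with $r$ uploads can be replaced, to uniform error $\varepsilon$, by a one-qubit circuit with $(2r)^{O(q)}\log^{O(1)}(1/\varepsilon)$ uploads. The replacement uses the same encoding gates, needs no ancilla or intermediate measurement, and has a constant output weight. The result follows from a Ben-Or–Cleve theorem for $SU(2)$: an arithmetic formula of depth $D$ with bounded intermediate values compiles into $2^{O(D)}\log^{O(1)}(1/\varepsilon)$ one-qubit gates. Earlier modular constructions paid a polylogarithmic factor at each of the $D$ levels. We also compile bounded-depth quantum-inspired Kolmogorov-Arnold networks onto one qubit, prove complementary lower bounds, and characterize the Hölder functions that DARUAN approximates with polylogarithmically many parameters.

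## 1 Introduction

A data re-uploading circuit alternates trainable gates with rotations that encode the input (Pérez-Salinas et al., 2020). Jiang et al. (2025) use such circuits as activation functions. They place the one-qubit version, DARUAN, on the edges of a Kolmogorov-Arnold network and call the result a QKAN.

Their work leaves two questions open. First, they anticipate that more qubits and entanglement will reduce depth and improve success probabilities. How large can this gain be? Second, they show that geometric weights give $r$ uploads a bandwidth of $2^r-1$, and they point out that this is not an approximation theorem until the Fourier coefficients can be realized. For which targets does the suggested exponential parameter reduction occur?

Universality does not settle these questions. One qubit approximates every continuous multivariate function (Pérez-Salinas et al., 2024), and quantum signal processing realizes bounded univariate trigonometric polynomials at a cost linear in the degree (Haah, 2019; Motlagh and Wiebe, 2024). However, a two-qubit circuit with $r$ weighted uploads can have exponentially many Fourier terms. In several variables, exact one-qubit realization also meets algebraic obstructions (Rossi and Chuang, 2022). Related quantitative work treats Solovay–Kitaev arguments for signal processing (Rossi, 2025) and the removal of tunable weights (Liu and Pira, 2026).

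The closest earlier result is the gadget calculus of Rossi, Ceroni and Chuang (2025). They compose one-qubit protocols by correcting the rotation axis after each step. Each correction multiplies the length by a power of $\log(1/\varepsilon)$, so depth $D$ costs $(\log(1/\varepsilon))^{O(D)}$. For $D\asymp\log r$, this bound is superpolynomial already at $\varepsilon=1/r$.

Constant cost per level is known in two other settings. For Boolean formulas, Barrington's theorem (1989) works on one qubit (Ablayev et al., 2002; Cosentino et al., 2013). For arithmetic formulas, products of $3\times3$ matrices suffice (Ben-Or and Cleve, 1992), and products of $2\times2$ matrices suffice in a limit (Bringmann et al., 2018). The first setting has discrete values, and the second uses nonunitary matrices.

In this work, we obtain constant cost per level for real-valued formulas on a physical qubit. The dependence on precision is a single fixed power of $\log(1/\varepsilon)$. It follows that a fixed number of qubits gives at most a polynomial saving over one qubit, and that exponential parameter reduction is governed by arithmetic depth.

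## 2 Results

### 2.1 Activation functions and bounded formulas

Let $X,Y,Z$ be the Pauli matrices, $H$ the Hadamard matrix, and $S(\theta)=e^{-i\theta Z/2}$. Matrix norms are operator norms, and entries are indexed from $0$.

For $t\in\mathbb R^n$, a **$q$-qubit QVAF with $r\ge1$ uploads** is a function

$$
f(t)=\operatorname{tr}\!\big[\mathcal M\,\mathcal E_r\mathcal S_{i_r}\mathcal E_{r-1}\cdots\mathcal S_{i_1}\mathcal E_0(|0\rangle\langle0|^{\otimes q})\big].
$$

Here $\mathcal S_i$ applies $S(t_i)$ to the first qubit, the $\mathcal E_\ell$ are arbitrary $q$-qubit channels, and $\mathcal M$ is Hermitian with $\|\mathcal M\|\le1$. Entangling gates, noise and intermediate measurements are all allowed.

A **one-qubit circuit of length $R$** and its output are

$$
U(t)=W_RS(t_{j_R})\cdots W_1S(t_{j_1})W_0,\qquad g_U(t)=\langle0|U(t)^\dagger ZU(t)|0\rangle,
$$

with constants $W_\ell\in SU(2)$. Substituting $t_i=w_ix$ gives a DARUAN. As in QKAN, its output is multiplied by a weight $w_d$.

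A **formula** is a binary tree with gates $+$ and $\times$, whose leaves are $\cos t_i$, $\sin t_i$, or constants in $[-1,1]$. It is **bounded on** $\Omega\subseteq\mathbb R^n$ if the value of every node lies in $[-1,1]$ for all $t\in\Omega$.

### 2.2 Theoretical analysis of one-qubit simulation

Throughout Section 2, $0<\varepsilon\le1/2$ and $k=\lceil\log_2(1/\varepsilon)\rceil$. The letter $C$ denotes an absolute constant.

**Theorem 2.1 (One-qubit compilation of bounded formulas).** *Let $v$ be computed by a formula of depth $D$ that is bounded on $\Omega$, and let $0<\eta\le1$.*

*(a) Some one-qubit circuit of length at most $(2^{D+1}k)^C$ satisfies $\|U-S(v)\|\le\varepsilon$ on $\Omega$.*

*(b) Some one-qubit circuit of length at most $(2^{D+1}k/\eta)^C$ satisfies $|(1+\eta)g_U-v|\le\varepsilon$ on $\Omega$.*

*(c) Conversely, the output of any one-qubit circuit of length $R$ has a formula of depth at most $C\log(R+2)$ that is bounded on $\mathbb R^n$.*

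**Theorem 2.2 (One qubit simulates $q$ qubits).** *Let $f$ be a $q$-qubit QVAF with $r$ uploads, and let $0<\eta\le1$. There is a one-qubit circuit of length*

$$
R\le\big((2r)^q\,k/\eta\big)^C
$$

*such that $|(1+\eta)g_U(t)-f(t)|\le\varepsilon$ for every $t\in\mathbb R^n$.*

Appendix A.5 proves both theorems.

**Remark 2.1 (Role of the output weight).** The number of shots needed to estimate $w_dg_U$ scales as $w_d^2$. Hiding $f$ in a tiny Taylor coefficient and rescaling it would therefore be of no physical use. Here $w_d=1+\eta\le2$. The bound on $R$ is also independent of the preprocessing weights $w_i$, which may be exponentially large or rationally independent.

A QKAN has layers $x_{l+1,j}=\sum_i\phi_{l,j,i}(x_{l,i})$. We allow each edge to have the form

$$
\phi(x)=w_b\,\frac{x}{1+e^{-x}}+w_d\,f(w_1x,\dots,w_rx),
$$

where $f$ is a $q$-qubit QVAF with $r$ uploads.

**Corollary 2.3 (A whole QKAN on one qubit).** *Let an $L$-layer QKAN compute $F:[-1,1]^d\to[-1,1]$. Suppose that its widths, upload counts and absolute weights are at most $B$, except that the first-layer preprocessing weights are unrestricted. Then a one-qubit circuit with at most $((2B)^qk)^{C_L}$ uploads of the form $S(wx_i)$ satisfies $|2g_U-F|\le\varepsilon$. The exponent $C_L$ depends only on $L$.*

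Appendix A.6 contains the proof. The next statement limits possible improvements of Theorem 2.2.

**Proposition 2.4 (Lower bounds).** *Suppose that a one-qubit circuit of length $R$ satisfies $|w_dg_U-f|\le\varepsilon$ on $\mathbb R^n$.*

*(a) **Precision.** Let $f=(\cos t_1+\cos t_2)/2$, a QVAF with $q=r=2$. For each $w_d>1$ there is $c>0$ such that $R\ge c\log(1/\varepsilon)$ for all small $\varepsilon$.*

*(b) **Output weight.** Let $f=(\cos t_1+\cos t_2+\cos t_3)/3$, a QVAF with $q=r=3$. If $w_d=1+\eta$ with $\eta\ge0$ and $\eta+\varepsilon\le1/81$, then $R\ge0.3\,(\eta+\varepsilon)^{-1/4}$.*

*(c) **Qubit number.** For $w_d=2$ and $\varepsilon=1/2$, some QVAF with $r=q$ requires $R=\Omega(2^q/q)$.*

*(d) **Joint dependence.** If Theorem 2.2 held at $\eta=1$ with the bound $(2^qrk)^C$, then $\mathsf{NL}\subseteq\mathsf L/\mathrm{poly}$.*

Appendix A.7 contains the proof.

**Remark 2.2 (Scope of Proposition 2.4).** As in Theorem 2.2, the simulating circuit uses the given gates $S(t_i)$. In this model, $w_d=1$ is a sharp threshold. Every fixed weight above one permits polylogarithmic dependence on $1/\varepsilon$, while weight one can force a power of $1/\varepsilon$.

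### 2.3 Functions with exponential parameter reduction

**Theorem 2.5 (Coefficient realization).** *For a Hölder continuous $f:[0,1]\to[-1,1]$, the following are equivalent. The polynomials and implied constants may depend on $f$.*

*(i) For every $\varepsilon$, a DARUAN $g$ with $\operatorname{poly}(k)$ uploads and weights in $\{\pi,2\pi,4\pi,\dots\}$ satisfies $\|2g-f\|_\infty\le\varepsilon$. Weights may repeat.*

*(ii) The same holds with arbitrary real weights.*

*(iii) For some fixed $q$, the same holds with $q$-qubit QVAFs and arbitrary real weights.*

*(iv) For every $n\ge2$, there is a formula of depth $O(\log n)$, with leaves $b_1,\dots,b_n$ and constants, that is bounded on $\{0,1\}^n$ and is within $2^{-n}$ of $f(\sum_jb_j2^{-j})$ there.*

Appendix A.8 contains the proof.

**Remark 2.3 (Interpretation of Theorem 2.5).** Boolean formulas are bounded formulas, since AND is a product and NOT is $1-b$. Thus (iv) covers all Hölder functions computable to $n$ bits in Boolean depth $O(\log n)$, including continuous splines. Smoothness of finite order gives no uniform bound of this kind. Indeed, rounding constants shows that the formulas in (iv) have $2^{-n}$-entropy polynomial in $n$, whereas a $C^s$ ball has entropy exponential in $n$.

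## 3 Discussion

The results separate three possible benefits of a multi-qubit activation. With a fixed register and a slightly enlarged output weight, the saving in uploads is at most polynomial, even at exponentially small error. With fixed encoding gates and no rescaling, a fixed register can give an exponential saving in the dependence on precision. With a growing register, the saving can be exponential in the number of qubits.

The results also describe the coupling of Fourier coefficients in DARUAN. Up to polynomial changes in length and arbitrarily small errors, this coupling permits exactly the functions with bounded formulas of logarithmic depth.

These are statements about representation, and they do not show that training finds the circuits. We have not optimized the exponent $C$, and the construction is too costly for present hardware. We also do not prove unconditionally that the exponent of $r$ must grow with $q$.

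## 4 Methods

The compiler has two stages. The first approximates every node of the formula to moderate precision, at constant cost per level. The second treats these approximations as exactly known functions and corrects their entire error in a bounded number of steps. The four lemmas below are proved in Appendices A.1–A.4.

### 4.1 Words and cheap functions

Fix a set $\Omega$ and a family of maps $\Omega\to SU(2)$, called *letters*. A *word* is a product of letters, their inverses, and constants in $SU(2)$. Its length counts the letters and inverse letters. When the letters are the $S(t_i)$, a word is a one-qubit circuit of the same length, because $S(t)^{-1}=(iX)S(t)(iX)^{-1}$.

Fix a parameter $N\ge2$. A map $V:\Omega\to SU(2)$ is **cheap with exponent $c$** if, for every integer $k\ge1$, some word of length at most $(Nk)^c$ is uniformly within $2^{-k}$ of $V$. A real function $\theta$ is cheap if $S(\theta)$ is cheap.

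Cheap maps with a common exponent may be used as additional letters. In a word of length $\ell\le(Nk)^{O(1)}$, replace each of them by an approximation with error $2^{-k-1}/\ell$. Errors of unitary factors add, and the length remains $(Nk)^{O(1)}$. We call this *substitution*.

We use the following form of quantum signal processing (Haah, 2019; Motlagh and Wiebe, 2024).

**Fact (QSP).** *If $p(\theta)=\sum_{|j|\le d}p_je^{ij\theta}$ satisfies $|p|\le1$ on $\mathbb R$, then some word $U$ of length at most $2d$ in $S(\theta)$ has $U_{00}=p$.*

Define

$$
\mathcal O=\{g\in SU(2):\|g-S(y)\|\le\tfrac1{10}\text{ for some }y\in[-1,1]\},\qquad \operatorname{ang}g=-2\arg g_{00}.
$$

If $|y|\le1$ and $\|g-S(y)\|\le\gamma\le1/10$, then

$$
|\operatorname{ang}g-y|\le2\arcsin\gamma\le3\gamma.\tag{4.1}
$$

**Lemma 4.1 (Closure rules).** *In each rule, the exponent of the result depends only on the exponents and implied constants in the hypotheses.*

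*(R1) Products of $N^{O(1)}$ cheap maps and their inverses are cheap. In particular, so are signed sums of $N^{O(1)}$ cheap functions.*

*(R2) If $\theta$ is cheap, then $\cos\theta$ is cheap. Suppose also that $\theta$ takes values in an interval $J\subseteq[-3,3]$. Let $\varphi$ be holomorphic and $O(1)$ on the complex $\kappa$-neighborhood of $J$, and real at real points, with $1/\kappa\le N^{O(1)}$. Then $\varphi(\theta)$ is cheap.*

*(R3) If $\theta_1,\dots,\theta_p$ are cheap, $|\theta_j|\le3/2$, and $2^p\le N^{O(1)}$, then $\theta_1\cdots\theta_p$ is cheap. So is $\lambda\theta_1$ for any real constant with $|\lambda|\le N^{O(1)}$.*

*(R4) If $V$ is cheap and takes values in $\mathcal O$, then $\operatorname{ang}V$ is cheap. If moreover $\|V-I\|\le1/10$, the real and imaginary parts of its entries are cheap.*

These rules play the role of the gadgets of Rossi, Ceroni and Chuang (2025). Each application can raise the exponent. The proof of Theorem 2.1 therefore nests them only an absolute number of times.

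### 4.2 Constant cost per level

**Lemma 4.2 (Coarse compilation).** *There is an absolute constant $A$ with the following property. If $v$ has a formula of depth $D$ bounded on $\Omega$, then for every $k\ge1$ some one-qubit circuit of length at most $A^{D+1}2^k$ is within $2^{-k}$ of $S(v)$ on $\Omega$.*

We write each gate as a telescoping product of corrections. The long corrections are insensitive to their inputs, so they can be fed crude approximations. This allocation of precision is modeled on multilevel Monte Carlo (Giles, 2008).

### 4.3 Formulas and matrix products

Put $E=|0\rangle\langle1|$. The next lemma is a variant of the width-two construction of Bringmann et al. (2018), arranged so that the factors have controlled norms.

**Lemma 4.3 (Two-by-two products).** *Let $F(y)$ be computed by a binary $\{+,\times\}$-tree of depth at most $d$ whose leaves are variables $y_i$. There is a product*

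$$
\Pi(y,s)=\prod_{j=1}^{\ell}\big(I+y_{i_j}E_j(s)\big),\qquad \ell\le4^d,
$$

*with the following properties. Each $E_j$ is a $2\times2$ matrix of Laurent polynomials, $E_j^2=0$, and $\|E_j(s)\|=1$ for $|s|=1$. The whole product is a polynomial in $s$ of degree less than $16^d$, and $\Pi(y,0)=I+F(y)E$.*

These products are not unitary. For small $y_i$, we recover them from unitary products by extrapolating a real parameter to an imaginary value. This step is close in spirit to linear combinations of Hamiltonian simulations (An et al., 2023).

**Lemma 4.4 (Circuits give bounded formulas).** *A $q$-qubit QVAF with $r$ uploads has a formula of depth $O(q\log(2r))$ that is bounded on $\mathbb R^n$.*

## References

- Ablayev, F., Moore, C., and Pollett, C. (2002). Quantum and stochastic branching programs of bounded width. arXiv:quant-ph/0201139.
- An, D., Liu, J.-P., and Lin, L. (2023). Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. *Phys. Rev. Lett.* 131.
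- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38.
- Ben-Or, M., and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21.
- Bringmann, K., Ikenmeyer, C., and Zuiddam, J. (2018). On algebraic branching programs of small width. *J. ACM* 65.
- Cosentino, A., Kothari, R., and Paetznick, A. (2013). Dequantizing read-once quantum formulas. arXiv:1304.5164.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Grover, L. (2005). Fixed-point quantum search. *Phys. Rev. Lett.* 95.
- Haah, J. (2019). Product decomposition of periodic functions in quantum signal processing. *Quantum* 3.
- Hesse, W., Allender, E., and Barrington, D. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65.
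- Jiang, J.-C., Huang, M. Y.-C., Chen, T., and Goan, H.-S. (2025). Quantum variational activation functions empower Kolmogorov-Arnold networks. arXiv:2509.14026.
- Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
- Liu, A. Y., and Pira, L. (2026). The cost of removing tunability in quantum data re-uploading. arXiv:2606.25598.
- Motlagh, D., and Wiebe, N. (2024). Generalized quantum signal processing. *PRX Quantum* 5.
- Pérez-Salinas, A., Cervera-Lierta, A., Gil-Fuster, E., and Latorre, J. (2020). Data re-uploading for a universal quantum classifier. *Quantum* 4.
- Pérez-Salinas, A., Yaghubi Rad, M., Barthe, A., and Dunjko, V. (2024). Universal approximation of continuous functions with minimal quantum circuits. arXiv:2411.19152.
- Rossi, Z. (2025). A Solovay–Kitaev theorem for quantum signal processing. arXiv:2505.05468.
- Rossi, Z., Ceroni, J., and Chuang, I. (2025). Modular quantum signal processing in many variables. arXiv:2309.16665.
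- Rossi, Z., and Chuang, I. (2022). Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle. *Quantum* 6.

## A Supplementary Theoretical Backgrounds

### A.1 Proof of Lemma 4.1

**(R1)** follows from substitution and $S(\theta)S(\theta')=S(\theta+\theta')$.

**(R2).** We may assume $\kappa\le1/10$. Put $h=e^{-i\varphi/2}$. For $j\ge2$, convolve the indicator of $J+[-\kappa/4,\kappa/4]$ with $j$ centered uniform densities of width $\kappa/(2j)$. The resulting cutoff $\chi$ equals one on $J$ and is supported in $J+[-\kappa/2,\kappa/2]\subset(-\pi,\pi)$. It satisfies $0\le\chi\le1$ and $|\chi^{(l)}|\le(4j/\kappa)^l$ for $l\le j$.

Cauchy's estimates and Leibniz's rule give $|(\chi h)^{(j)}|=O((6j/\kappa)^j)$. Truncating the Fourier series of $\chi h$ at degree $\lceil12j/\kappa\rceil$ therefore gives a polynomial $p$ with uniform error $\gamma=O(2^{-j}/\kappa)$.

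Apply the QSP fact to $p/(1+\gamma)$. The resulting word satisfies, on $J$,

$$
\|U-S(\varphi)\|^2=2-2\operatorname{Re}(U_{00}\bar h)\le2|U_{00}-h|\le4\gamma .
$$

Take $j=O(k+\log(1/\kappa))$ and substitute. For $\varphi=\cos$, the function $h$ is periodic and entire, so the same argument works on $\mathbb R$ without a cutoff.

**(R3).** The functions $\beta_j=\arccos(\theta_j/2)$ are cheap by (R2), and

$$
\theta_1\cdots\theta_p=\prod_j2\cos\beta_j=\sum_{\sigma\in\{\pm1\}^p}\cos\Big(\sum_j\sigma_j\beta_j\Big).
$$

Apply (R1), (R2) and (R1) in turn. For $\lambda\ne0$, add $\lceil|\lambda|\rceil$ copies of $\lambda\theta_1/\lceil|\lambda|\rceil$, which is cheap by (R2).

**(R4).** We use the recursion of Grover (2005). Put $Q=e^{i\pi Z/6}$ and $G(g)=gQg^{-1}Qg$. Let $g|0\rangle=(a,b)^\top$ and $\omega=e^{i\pi/3}$. Since $\omega(\omega-1)=-1$,

$$
G(g)_{10}=\omega^{-1}b\,\big[1+(\omega-1)(\omega|a|^2+|b|^2)\big]=b|b|^2 .
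$$

Also, $G(\Delta g\Delta')=\Delta G(g)\Delta'$ for diagonal $\Delta,\Delta'\in SU(2)$.

For $g\in\mathcal O$, write $g=e^{i\alpha Z}e^{i\beta Y}e^{i\alpha'Z}$ with $\alpha+\alpha'=\arg g_{00}$ and $|\sin\beta|\le1/10$. Then

$$
g^{-1}=e^{-i\alpha'Z}(iZ)\,e^{i\beta Y}\,(iZ)^{-1}e^{-i\alpha Z}.
$$

The iterate $G^m(e^{i\beta Y})$ is within $2\cdot10^{-3^m}$ of some diagonal $\Delta\in SU(2)$. Hence $G^m(g^{\pm1})$ is equally close to $e^{\pm i(\alpha+\alpha')Z}\Delta$. The unknown factor $\Delta$ cancels in the quotient:

$$
\big\|G^m(g)\,G^m(g^{-1})^{-1}-S(2\operatorname{ang}g)\big\|\le4\cdot10^{-3^m}.
$$

This word has length $2\cdot3^m$, so $2\operatorname{ang}V$ is cheap. Its absolute value is at most $2.6$ by (4.1), and (R2) allows us to halve it.

If $\|V-I\|\le1/10$, write $V=u_0I+i(u_1X+u_2Y+u_3Z)$. Then $p_3=u_3/u_0=-\tan(\frac12\operatorname{ang}V)$ is cheap. Conjugating $V$ by constants shows that $p_1=u_1/u_0$ and $p_2=u_2/u_0$ are cheap too. All three have absolute value below $1/9$. Finally,

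$$
u_0=(1+p_1^2+p_2^2+p_3^2)^{-1/2},\qquad u_j=u_0p_j
$$

are cheap by (R1)–(R3). ∎

### A.2 Proof of Lemma 4.2

Fix a gate $\circ\in\{+,\times\}$. Apply Lemma 4.1 on $\mathcal O^2$, with the two coordinates $g,g'$ as letters and $N=2$. It gives words $V_m(g,g')$ of length polynomial in $m$ such that

$$
\|V_m(g,g')-S(\operatorname{ang}g\circ\operatorname{ang}g')\|\le64^{-m}.
$$

Put $V_0=I$ and $\Gamma_m=V_mV_{m-1}^{-1}$. The length $\ell_m$ of $\Gamma_m$ is polynomial in $m$, and $\|\Gamma_m-I\|\le2\cdot64^{1-m}$ on $\mathcal O^2$.

**Sensitivity of the corrections.** Let $p=(S(y),S(y'))$ with $|y|,|y'|\le1$. Suppose that each coordinate of $\tilde p\in SU(2)^2$ is within $\gamma\le1/20$ of the corresponding coordinate of $p$. We claim that, for an absolute $K$,

$$
\|\Gamma_m(\tilde p)-\Gamma_m(p)\|\le K4^{-m}\gamma.\tag{A.1}
$$

Choose $\xi,\xi'\in\mathfrak{su}(2)$ of norm at most one so that the path $p(s)=(S(y)e^{s\xi},S(y')e^{s\xi'})$ reaches $\tilde p$ at a time at most $2\gamma$. This path stays in $\mathcal O^2$ for $0\le s\le1/10$.

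On that interval, $\psi(s)=\Gamma_m(p(s))-I$ satisfies $\|\psi\|\le2\cdot64^{1-m}$ and $\|\psi''\|\le\ell_m^2$. Taylor's formula with a forward or backward step $h=8^{-m}/20$ gives

$$
\|\psi'\|\le\frac{4\cdot64^{1-m}}h+\frac{h\ell_m^2}2=O\big((1+\ell_m^2)8^{-m}\big)=O(4^{-m}).
$$

Integrating proves (A.1).

**Induction on depth.** Take $K$ and the length bounds $\ell_m$ valid for both gates. Choose an integer $b$ with $2^b\ge\max(2K,20)$, and choose $A\ge\sum_{m\ge1}\ell_m2^{b-m}$. Leaves are cheap with $N=2$ by (R1) and (R2). After enlarging $A$, the lemma therefore holds at depth zero.

Let $v=v'\circ v''$ have depth $D$, and put $p=(S(v'),S(v''))$. By induction, for each $j\ge1$ there is a pair $p_j$ of words, each of length at most $A^D2^j$, that approximates $p$ within $2^{-j}$. Define

$$
U=\Gamma_k(p_b)\,\Gamma_{k-1}(p_{b+1})\cdots\Gamma_1(p_{b+k-1}).
$$

With $p$ in place of every $p_j$, this product telescopes to $V_k(p)$. By (A.1),

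$$
\|U-S(v)\|\le64^{-k}+\sum_{m=1}^kK4^{-m}2^{-(b+k-m)}\le2^{-k}.
$$

The length of $U$ is at most $\sum_m\ell_mA^D2^{b+k-m}\le A^{D+1}2^k$. ∎

### A.3 Proof of Lemma 4.3

For a leaf take $I+y_iE$. For a sum, multiply the products $\Pi_1,\Pi_2$ of the two children.

For $F=F_1F_2$, put $\Delta=\operatorname{diag}(s,1)$. Conjugation by $\Delta$ multiplies the upper right entry by $s$ and the lower left entry by $s^{-1}$. Hence

$$
\begin{aligned}
P&=\Delta\,\Pi_1(y,s^4)\,\Delta^{-1}=I+sF_1E+O(s^3),\\
Q&=X\Delta\,\Pi_2(y,s^4)\,\Delta^{-1}X=I+sF_2E^\top+O(s^3)
\end{aligned}
$$

are polynomials in $s$. They have determinant one, so their inverses are polynomials of the same degree. Since $[E,E^\top]=Z$ and $HZH=X$,

$$
H\,PQP^{-1}Q^{-1}H=I+s^2F_1F_2X+O(s^3).
$$

It follows that

$$
\Pi=\Delta^{-2}H\,PQP^{-1}Q^{-1}H\Delta^2=I+F_1F_2E+O(s)
$$

is a polynomial with the required constant term.

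Its degree is at most $4\big(4(16^{d-1}-1)+1\big)+2<16^d$, and it has at most $4^d$ factors. Inversion sends $I+yE_j$ to $I-yE_j$. All the conjugating matrices are unitary when $|s|=1$. Thus the factors keep the stated form. The bounds for a sum are immediate. ∎

### A.4 Proof of Lemma 4.4

Represent a channel $\mathcal E$ by the real matrix $T_{PQ}=2^{-q}\operatorname{tr}[P\,\mathcal E(Q)]$, indexed by Pauli strings. Its entries lie in $[-1,1]$, because $\|\mathcal E^*(P)\|\le1$. Composition of channels corresponds to matrix multiplication. The entries of an upload are $0$, $1$, $\cos t_i$ and $\pm\sin t_i$.

Multiply the $2r+1$ matrices in a balanced tree. Every partial product represents a channel. Each of its entries is thus a sum of $4^q$ terms in $[-1,1]$ whose total also lies in $[-1,1]$.

Compute the average of these terms by $2q$ rounds of $(u,u')\mapsto\frac12u+\frac12u'$. Then apply $u\mapsto u+u$ a further $2q$ times. Every intermediate value is bounded by one, and the added depth is $O(q)$.

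The output is $\sum_{P,Q}2^{-q}\operatorname{tr}(\mathcal MP)\,T_{PQ}\,\langle0|Q|0\rangle$, which is evaluated in the same way. Duplicating shared subexpressions gives a tree of the same depth. ∎

### A.5 Proof of Theorems 2.1 and 2.2

Fix an integer $m\ge1$, and set

$$
N=2^{D+1}m,\qquad \delta=\frac{96^{-D}}{800\,m}.
$$

We construct a function $\tilde v$ that is cheap with an absolute exponent and satisfies $|\tilde v-v|\le9^{-2m}$ on $\Omega$.

**Step 1: Coarse values.** Let $v_u$ be the value of node $u$. Lemma 4.2 gives a word $U_u$ of length $N^{O(1)}$ within $\delta/3$ of $S(v_u)$. Fix these words and put $a_u=\operatorname{ang}U_u$.

By (R4), the functions $a_u$ are cheap with a common absolute exponent. By (4.1), the errors $e_u=v_u-a_u$ satisfy $|e_u|\le\delta$.

**Step 2: A formula for the error.** Put $\rho_u=v_u-a_u$ at a leaf. At a gate $\circ$ with children $u',u''$, put $\rho_u=(a_{u'}\circ a_{u''})-a_u$. These residuals are cheap by (R1)–(R3), and $|\rho_u|\le4\delta$. The errors obey the exact identities

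$$
e_u=\begin{cases}
\rho_u&\text{at a leaf},\\
\rho_u+e_{u'}+e_{u''}&\text{at a sum},\\
\rho_u+a_{u''}e_{u'}+a_{u'}e_{u''}+e_{u'}e_{u''}&\text{at a product}.
\end{cases}
$$

We now push the coefficients $a_u$ down to the leaves. For any monomial $\mu$ in these coefficients, a product gate gives

$$
\mu e_u=\big(\mu\rho_u+(\mu a_{u''})e_{u'}\big)+\big((\mu a_{u'})e_{u''}+(\mu e_{u'})\cdot e_{u''}\big),
$$

and a sum gate is simpler. Each recursive step adds at most three levels and at most one factor to a monomial.

Consequently $e_{\rm root}=F(y)$ for a $\{+,\times\}$-tree $F$ of depth at most $3D$. Each leaf $y_i$ is one residual times at most $D$ of the functions $a_u$. A single application of (R3) shows that $y_i$ is cheap, and

$$
|y_i|\le4\delta\,(3/2)^D .
$$

**Step 3: Matrix products near the identity.** Apply Lemma 4.3 with $d=3D$, and put $M=16^{3D}$. Averaging over roots of unity extracts the constant term:

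$$
e_{\rm root}=\frac1M\sum_{s^M=1}\Pi(y,s)_{01}.\tag{A.2}
$$

The choice of $\delta$ gives $\sum_j|y_{i_j}|\le64^D\cdot4\delta(3/2)^D=1/(200m)$.

Fix such a root $s$. Since $E_j(s)$ is traceless and has norm one, we can write $E_j(s)=A_j+iB_j$ with $A_j,B_j\in\mathfrak{su}(2)$ of norm at most one. Define

$$
P_s(\tau)=\prod_j\exp\!\big(y_{i_j}(A_j+\tau B_j)\big),\qquad\tau\in\mathbb C.
$$

This function is entire. Because $E_j^2=0$, we have $P_s(i)=\Pi(y,s)$. For $|\tau|\le10m$,

$$
\|P_s(\tau)-I\|\le e^{(1+10m)/(200m)}-1<\tfrac1{10}.\tag{A.3}
$$

Now let $\tau$ be an integer in $[-m,m]$. Each factor of $P_s(\tau)$ is then a constant conjugate of $S(\lambda y_{i_j})$, where $\lambda$ is a constant with $|\lambda|\le2(m+1)$. By (R3) and (R1), $P_s(\tau)$ is a cheap $SU(2)$-valued map. By (A.3) and (R4), the real and imaginary parts of $p_s(\tau):=P_s(\tau)_{01}$ are cheap.

**Step 4: Extrapolation to $\tau=i$.** Put $\omega(z)=\prod_{j=-m}^m(z-j)$. The Lagrange weights for evaluation at $i$ are

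$$
c_j=\frac{\omega(i)}{(i-j)\,\omega'(j)},\qquad |j|\le m.
$$

Since $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$,

$$
|\omega(i)|=\prod_{j=1}^m(1+j^2)\le4(m!)^2,\qquad |\omega'(j)|=(m+j)!\,(m-j)!\ge(m!)^2 .
$$

Thus $|c_j|\le4$. Hermite's remainder formula and (A.3) give

$$
\Big|p_s(i)-\sum_jc_jp_s(j)\Big|
=\Big|\frac1{2\pi i}\oint_{|z|=10m}\frac{\omega(i)\,p_s(z)}{\omega(z)(z-i)}\,dz\Big|
\le\frac{4m^{2m+1}}{(9m)^{2m+2}}\le9^{-2m}.
$$

Define

$$
\tilde v=a_{\rm root}+\frac1M\sum_{s^M=1}\sum_{j=-m}^m\operatorname{Re}\big(c_jp_s(j)\big).
$$

By (A.2), $|\tilde v-v|\le9^{-2m}$. The function $\tilde v$ is a linear combination of $N^{O(1)}$ bounded cheap functions with bounded coefficients, so it is cheap. The nesting depth of the rules in Steps 1–4 does not depend on $D$ or $m$. The exponent of $\tilde v$ is therefore absolute.

**Conclusion.** Take $m=k$ and approximate $S(\tilde v)$ within $2^{-k-1}$. This proves Theorem 2.1(a).

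Since (a) holds for every $k$, the function $v$ itself is cheap with $N=2^{D+1}/\eta$. The function $\varphi(y)=\arccos(y/(1+\eta))$ is holomorphic and bounded by $\pi$ for $|y|<1+\eta$. Hence $\varphi(v)$ is cheap by (R2). The unitary $(iH)S(\varphi(v))(iH)^{-1}$ has output $\cos\varphi(v)=v/(1+\eta)$. An error $\gamma$ in a unitary changes its output by at most $2\gamma$, so approximating it within $\varepsilon/4$ proves (b).

Part (c) is Lemma 4.4 with $q=1$. Theorem 2.2 follows from Lemma 4.4 and part (b). ∎

### A.6 Proof of Corollary 2.3

Take all gates $S(wx_i)$ as letters, and let $N=(2B)^q$. Put $K_0=1$ and $K_{l+1}=B^2(K_l+1)$. Then $|x_{l,i}|\le K_l\le N^{O_L(1)}$. We show by induction that $x_{l,i}/K_l$ is cheap, with an exponent depending only on $L$. This is clear for $l=0$.

Each argument $w_jx_{l,i}$ is cheap, by the choice of letters when $l=0$ and by (R3) otherwise. Lemma 4.4, Theorem 2.1(a) and substitution show that the QVAF on each edge is cheap.

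The function $y/(1+e^{-K_ly})$ is holomorphic and bounded by $2$ on the $1/K_l$-neighborhood of $[-1,1]$. By (R2), the base activation divided by $K_l$ is therefore cheap. Rules (R3) and (R1) complete the induction.

Finally, multiply the last node by $K_L$ and apply the arccosine step of Appendix A.5 with $\eta=1$. ∎

### A.7 Proof of Proposition 2.4

**(a)** Extend $a(t)=U(t)_{00}$ to an entire function, and put $a^*(t)=\overline{a(\bar t)}$. Then

$$
4w_d\,aa^*=2w_d+\cos t_1+\cos t_2+2e,\qquad e=w_dg_U-f.
$$

The trigonometric polynomial $e$ has degree at most $R+1$ in each variable. Hence

$$
|e(t)|\le\varepsilon\exp\big((R+1)(|\operatorname{Im}t_1|+|\operatorname{Im}t_2|)\big).
$$

Restrict to the complex line $t=(\pi+z\cos\vartheta,\ \pi+z\sin\vartheta)$, for $0\le\vartheta\le\pi$. The main term becomes $2w_d-\cos(z\cos\vartheta)-\cos(z\sin\vartheta)$. It has a unique zero $i\rho(\vartheta)$ on the positive imaginary axis. This zero is simple and depends continuously on $\vartheta$, and $\rho(0)=\rho(\pi)$.

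By compactness, discs of some fixed radius about these zeros contain no other zero, and the main term is uniformly bounded away from zero on their boundaries. If $\varepsilon$ is small and $R<c\log(1/\varepsilon)$, Rouché's theorem shows that $aa^*$ has exactly one zero in each disc, counted with multiplicity, and none on the boundary.

By the argument principle, the numbers of zeros of $a$ and of $a^*$ in the disc are each independent of $\vartheta$. The map $z\mapsto-\bar z$ matches the zeros of $a$ at $\vartheta=0$ with those of $a^*$ at $\vartheta=\pi$. The two numbers are therefore equal, but their sum is one. This is a contradiction.

**(b)** Put $\zeta=\eta+\varepsilon$ and $b=U_{10}$. Since $g_U=1-2|b|^2$, we have $\big|2|b|^2-(1-f)\big|\le\zeta$. In particular, $|b(0)|\le\sqrt\zeta$.

The real-linear map $db(0):\mathbb R^3\to\mathbb C$ has a unit kernel vector $\xi$. The second derivative of $b(s\xi)$ is bounded by $R^2/4$, so

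$$
|b(s\xi)|\le\sqrt\zeta+R^2s^2/8 .
$$

Take $s=9\sqrt\zeta\le1$. Then $1-f(s\xi)\ge s^2/9=9\zeta$, which forces $|b(s\xi)|\ge2\sqrt\zeta$. Hence $R^2\ge\frac8{81}\zeta^{-1/2}$.

**(c)** On $\{0,\pi\}^q$, a circuit with $q$ uploads can write the input into the computational basis. A diagonal observable then produces any of the $2^{2^q}$ sign patterns.

Rounding the constants of a one-qubit circuit to a $1/(20(R+1))$-net of $SU(2)$ changes $2g_U$ by at most $1/5$, which preserves these signs. Circuits of length at most $R$ therefore approximate only $\exp(O((R+1)\log(q(R+2))))$ patterns. The bound follows.

**(d)** Encode the adjacency bits of an $n$-vertex digraph by $t_{uv}\in\{0,\pi\}$. Consider a walk that proposes a uniformly random vertex, scans all the adjacency bits, and moves if the proposed edge exists. Running $n$ steps takes $O(\log n)$ qubits and $n^3$ uploads. The walk ends at the target with probability zero if the target is unreachable, and with probability at least $n^{-n}$ otherwise.

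Under the hypothesis, a one-qubit circuit of polynomial length approximates this probability within $n^{-n}/4$. Its output is an entry of a product of $3\times3$ Bloch rotation matrices. Round these matrices to polynomially many bits and supply them as advice.

Products of integer matrices of fixed dimension can be computed in logarithmic space. One multiplies modulo small primes and converts from Chinese remainder form to binary, which takes logarithmic space (Hesse et al., 2002). Thus directed reachability, which is $\mathsf{NL}$-complete, lies in $\mathsf L/\mathrm{poly}$. ∎

### A.8 Proof of Theorem 2.5

The implications (i) ⇒ (ii) ⇒ (iii) are immediate. For the others we use the following normalization. If $h$ has a bounded formula and $|2h-f|\le\gamma$, then

$$
\frac h{1+\gamma}+\frac h{1+\gamma}\tag{A.4}
$$

has a bounded formula with two more levels and is within $2\gamma$ of $f$.

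**(iii) ⇒ (iv).** Take $\varepsilon=2^{-n-1}$. For $x=\sum_jb_j2^{-j}$, split each upload as $S(wx)=\prod_jS(w2^{-j}b_j)$. The resulting circuit has $\operatorname{poly}(n)$ uploads. Apply Lemma 4.4, rewrite the leaves using

$$
\cos(\alpha b)=(1-b)+b\cos\alpha,\qquad \sin(\alpha b)=b\sin\alpha\qquad(b\in\{0,1\}),
$$

and normalize by (A.4).

**(iv) ⇒ (i).** Choose $n=O(k)$ so that $2^{-n}\le\varepsilon$ and $f$ varies by at most $\varepsilon$ over distances up to $2^{-n}$. Put $t_j=\pi b_j$, so that $b_j=\frac12-\frac12\cos t_j$. Theorem 2.1(b) turns the formula in (iv) into a circuit $V$ of length $\operatorname{poly}(k)$ with

$$
\Big|2g_V(\pi b)-f\Big(\sum_jb_j2^{-j}\Big)\Big|\le2\varepsilon\qquad(b\in\{0,1\}^n).
$$

We supply the digits to $V$ using a constant number of further qubits, by a variant of Kitaev's phase estimation (1995).

*Tests.* Fix two disjoint closed arcs of the circle. The cutoff construction in Appendix A.1 and the QSP fact give a one-qubit test that accepts angles $\phi$ in the first arc and rejects angles in the second. It has failure probability $\gamma$ and uses $O(\log(1/\gamma))$ uploads of $\phi$.

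One of the four numbers $\pm\sin\phi,\pm\cos\phi$ is at least $1/\sqrt2$. For each of them, run a test that separates "at least $1/\sqrt2$" from "at most $1/2$". Unless a test fails, this *quadrant test* identifies one of the four that exceeds $1/2$.

*Choice of shift.* Apply the quadrant test to $\pi2^nx$. Store $c=0$ if it returns a sine, and $c=2^{-n-1}$ if it returns a cosine. Put $\phi_j=\pi2^j(x+c)$. Then $|\sin\phi_n|\ge1/2$, so $\sin\phi_j\ne0$ for $0\le j\le n$. The binary digits $b_j=\lfloor2^j(x+c)\rfloor\bmod2$ satisfy

$$
(-1)^{b_j}=\operatorname{sgn}\sin\phi_j .
$$

An upload of $\phi_j$ consists of $S(\pi2^jx)$ and a fixed gate controlled by the stored bit.

*Reading a digit.* To find $b_j$, run quadrant tests on $\phi_j,\dots,\phi_{n-1}$ in order, keeping a running sign that starts at $+1$. If a test returns the sign of $\cos\phi_l$, multiply it in and continue, using

$$
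\operatorname{sgn}\sin\phi_l=\operatorname{sgn}\cos\phi_l\cdot\operatorname{sgn}\sin\phi_{l+1}.
$$

If it returns the sign of $\sin\phi_l$, multiply it in and ignore all later results. At $l=n$, use a test that separates $\sin\phi_n\ge1/2$ from $\sin\phi_n\le-1/2$. This procedure needs constant memory and has a fixed schedule of uploads.

*Assembly.* Run $V$ on a separate qubit, and recompute $b_j$ whenever it is needed. If $b_0=1$, then $x\ge1-2^{-n-1}$. In that case replace the output state by one with $Z$-expectation $f(1)/2$. Otherwise $|x-\sum_{j=1}^nb_j2^{-j}|\le2^{-n}$.

Choose $\gamma$ so that the total failure probability is at most $\varepsilon$. We obtain a QVAF $h$ on $O(1)$ qubits, with $\operatorname{poly}(k)$ uploads of weights $\pi2^j$, such that $\|2h-f\|_\infty=O(\varepsilon)$.

Apply Lemma 4.4 and (A.4). Then apply Theorem 2.1(b) with $\eta=1$ on $\Omega=\{(\pi2^jx)_{j=0}^n:x\in[0,1]\}$. Rescaling $\varepsilon$ by a constant proves (i). ∎
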